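# Regret Exponents and the Price of Parallelism for Drifting Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reward function on $[0,1]^d$ is drawn from a known Gaussian process, and a small, known fraction $\epsilon$ of its variance is refreshed in every round. Evaluations carry Gaussian noise of fixed variance. They are returned in batches of size $B$, or after a delay of $B$ rounds. For Matérn kernels of smoothness $\nu$ and for the squared exponential kernel ($\nu=\infty$), the least expected regret per round over any horizon $T\ge1/\epsilon$ is shown to be

$$\min\{1,\ \epsilon^{a}+\epsilon B\},\qquad a=\begin{cases}1/2,&\nu\le1,\\ \nu/(4\nu-2),&1<\nu<2\text{ and }d\ge2,\\ 1/3,&\nu\ge2,\end{cases}$$

up to powers of $\log(1/\epsilon)$. At this precision, rough functions are easier to track than smooth ones, and batching is free exactly up to size $\epsilon^{a-1}$. In the remaining case, $d=1$ with $1<\nu<2$, the same upper bound holds, but the lower bound proved here is weaker.

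## REFERENCES CITED

1. R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.
2. B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback. STOC, 2004.
3. R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
4. I. Bogunovic, J. Scarlett, and V. Cevher. Time-varying Gaussian process bandit optimization. AISTATS, 2016.
5. S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
6. T. Desautels, A. Krause, and J. Burdick. Parallelizing exploration-exploitation tradeoffs with Gaussian process bandit optimization. ICML, 2012.
7. Y. Dorn, C. Chen, and N. Xie. Manifold-aware information gain and lower bounds for Gaussian-process bandits on Riemannian quotient spaces. arXiv:2605.13524, 2026.
8. S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS, 2025.
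9. S. Iwazaki and S. Takeno. Near-optimal algorithm for non-stationary kernelized bandits. AISTATS, 2025.
10. N. B. Keskin and A. Zeevi. Chasing demand: learning and earning in a changing environment. *Math. Oper. Res.*, 2017.
11. A. Krause, T. Desautels, and J. Burdick. Method and system for parallel batch processing of data sets using Gaussian process with batch upper confidence bound. U.S. Patent 9,342,786, 2016.
12. R. Krishnamurthy and A. Gopalan. On slowly-varying non-stationary bandits. arXiv, 2021.
13. M. Mandl and H. Kekkonen. Sharper regret bounds for time-varying Gaussian process bandits with constant exploration. arXiv:2608.18863, 2026.
14. J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. ICML, 2018.
15. A. Slivkins and E. Upfal. Adapting to a changing environment: the Brownian restless bandits. COLT, 2008.
16. N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting. ICML, 2010.
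17. S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.
18. S. Vakili, D. Ahmed, A. Bernacchia, and C. Pike-Burke. Delayed feedback in kernel bandits. ICML, 2023.
19. Y. Wang, S. Balakrishnan, and A. Singh. Optimization of smooth functions with noisy observations: local minimax rates. NeurIPS, 2018.
20. Z. Wang, V. Tan, and J. Scarlett. Tight regret bounds for noisy optimization of a Brownian motion. *IEEE Trans. Signal Process.*, 2022.

## TECHNICAL FIELD

This paper concerns Bayesian optimization of a reward that changes over time, and in particular the loss caused by choosing experiments before earlier results have arrived.

## BACKGROUND

A patient's response to spinal stimulation changes during therapy, and each measurement takes time to process. Krause, Desautels and Burdick describe this application for their batch algorithm GP-BUCB [11]. They model the response as a Gaussian process in both stimulus and time, and they ask how performance depends on the batch size.

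Their regret bounds [6, 11] concern a fixed function. After a finite initialization, batching changes the sequential bound of [16] by only a constant factor. Later bounds for delayed and parallel evaluation [17, 18] also keep the function fixed. Under drift, information expires, so the cost of waiting cannot be paid once at the start.

The standard Bayesian model of drift is due to Bogunovic, Scarlett and Cevher [4]. With immediate feedback, they prove that regret per round is $\Omega(\epsilon)$ for sufficiently smooth kernels. They achieve $\tilde O(\epsilon^{1/6})$ for the squared exponential kernel, and smaller, dimension-dependent exponents for Matérn kernels. They ask for the best possible exponent. Mandl and Kekkonen [13] recently sharpened the information-gain analysis. A bound of the form $\sqrt{\gamma_T/T}$ cannot fall below order $\epsilon^{1/4}$, however, because the maximum information gain $\gamma_T$ is at least of order $T\sqrt\epsilon$ (see the remark after Proposition 6).

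For adversarial drift under a variation budget, near-optimal rates are known, and their exponents depend on the dimension [7, 9]. For a fixed Gaussian process, rates near $\sqrt T$ have been obtained from the shape of the sample path around its maximum [8, 14, 20]. An exponent $1/3$ also arises in a parametric pricing problem with drift [10].

Several ideas used below have precedents. Discarding an action until drift could have made it optimal appears in finite-armed bandits [12, 15]. Elimination by local polynomial fits appears in [19], and the sampling designs are barycentric spanners [2]. The bounds on near-ties are in the spirit of isolation lemmas [3] and Gaussian perturbation arguments [5].

What has been missing is the optimal exponent in the Bayesian drift model, even for $B=1$, together with the dependence on $B$.

## SUMMARY

Let $D=[0,1]^d$. Let $k$ be an isotropic Matérn kernel with $0<\nu<\infty$, or a squared exponential kernel ($\nu=\infty$), normalized by $k(x,x)=1$. Let $f_0,g_1,g_2,\dots$ be independent continuous samples of $GP(0,k)$. In round $t$ a policy chooses $x_t\in D$, and

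$$f_t=\sqrt{1-\epsilon}\,f_{t-1}+\sqrt\epsilon\,g_t,\qquad y_t=f_t(x_t)+\xi_t, \tag{1}$$

where the $\xi_t$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$.

As in [11], a feedback map $\mathrm{fb}[t]<t$ specifies what is known: $x_t$ may depend on $y_1,\dots,y_{\mathrm{fb}[t]}$ and on a random seed. The *batch map* is $\mathrm{fb}[t]=B\lfloor(t-1)/B\rfloor$, and the *delay map* is $\mathrm{fb}[t]=\max(t-B,0)$. The regret is

$$R_T=\sum_{t\le T}r_t,\qquad r_t=\max_Df_t-f_t(x_t).$$

Put

$$\alpha=\min(\nu,1),\qquad \kappa=\min(\nu,2),\qquad a=\frac{\kappa}{4\kappa-2\alpha},\qquad \Lambda=\log(1/\epsilon).$$

**Theorem 1.** *There are $C,\epsilon_0>0$, depending only on $d,k,\sigma$, such that the following hold for $0<\epsilon\le\epsilon_0$ and all integers $B\ge1$ and $T\ge1/\epsilon$.*

*(i) There is a policy, using $k,\sigma,\epsilon,B$, that under every feedback map with $t-\mathrm{fb}[t]\le B$ satisfies*

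$$\mathbb E R_T\le\Lambda^{C}\,T\min\{1,\epsilon^a+\epsilon B\}.$$

*(ii) Suppose $d\ge2$ or $\nu\notin(1,2)$. Under the batch map or the delay map, every policy satisfies*

$$\mathbb E R_T\ge\Lambda^{-C}\,T\min\{1,\epsilon^a+\epsilon B\}.$$

*(iii) If $d=1$ and $1<\nu<2$, the bound in (ii) holds with $a$ replaced by $\nu/(3\nu-1)$.*

For the commonly used kernels this gives, up to logarithmic factors:

| Kernel | Regret per round, $B\le1/\epsilon$ | Largest free batch |
|---|---|---|
| Matérn 1/2 | $\epsilon^{1/2}+\epsilon B$ | $\epsilon^{-1/2}$ |
| Matérn 3/2, $d\ge2$ | $\epsilon^{3/8}+\epsilon B$ | $\epsilon^{-5/8}$ |
| Matérn 5/2, squared exponential | $\epsilon^{1/3}+\epsilon B$ | $\epsilon^{-2/3}$ |

The intuition for the exponent is as follows. At distance $\ell$ from its maximizer, a sample path has dropped by about $\ell^\kappa$. Detecting that drop takes $\ell^{-2\kappa}$ observations. Meanwhile, the *difference* between two values at distance $\ell$ drifts by about $\ell^\alpha\sqrt{\epsilon\ell^{-2\kappa}}$. Drift and drop are equal when $\ell^\kappa=\epsilon^a$.

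## DETAILED DESCRIPTION

Constants $c,C$ depend only on $d,k,\sigma$, and $\epsilon$ is always sufficiently small. Write $X\lesssim Y$ for $X\le\Lambda^CY$. A quantity is *negligible* if it is at most $Ce^{-c\Lambda^2}$. A sum of $\epsilon^{-C}$ such quantities is again negligible.

Distances and diameters use the maximum norm $\|\cdot\|$. A *cell* of side $h=2^{-j}$ is a member of the dyadic partition of $D$, and $c_Q$ is the center of cell $Q$. For continuous $g$, define

$$r(g,x)=\max_Dg-g(x),\qquad N_g(\delta)=\{x:r(g,x)\le\delta\}.$$

The reproducing kernel Hilbert space of $k$ on $D$ is $\mathcal H$.

### Sample paths and their near-optimal sets

Put $K=\Lambda^3$.

**Lemma 2.** *Except with negligible probability, $g\sim GP(0,k)$ has the following properties for all $x,x'\in D$.*

*(a) $|g(x)|\le K$ and $|g(x)-g(x')|\le K\|x-x'\|^\alpha+\epsilon$.*

*(b) If $\nu>1$, then $g\in C^1$ and $\|\nabla g(x)-\nabla g(x')\|\le K\|x-x'\|^{\kappa-1}+\epsilon$.*

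*(c) If $\nu<\infty$, then on each cell of side $h$, $g$ is uniformly within $Kh^\nu+\epsilon$ of a polynomial of degree less than $\lceil\nu\rceil$. If $\nu=\infty$, then on $D$ it is uniformly within $\epsilon$ of a polynomial of degree less than $\lceil\Lambda^2\rceil$.*

*Proof.* The Matérn spectral density is comparable to $(1+|\omega|^2)^{-\nu-d/2}$. Split $g=\sum_{j\ge0}g^{(j)}$ into the frequency bands $|\omega|<1$ and $2^{j-1}\le|\omega|<2^j$.

The derivative $\partial^\beta g^{(j)}$ has standard deviation at most $C2^{j(|\beta|-\nu)}$. Its increments obey the same bound with an extra factor $C2^j\|x-x'\|$. Dudley's bound and Gaussian concentration [1] therefore give, except with negligible probability,

$$\sup_D|\partial^\beta g^{(j)}|\le C(j+\Lambda)2^{j(|\beta|-\nu)}\qquad(j\ge0,\ |\beta|\le\lceil\nu\rceil+1).$$

The bands with $j>C\Lambda$ sum to at most $\epsilon/2$ in supremum norm. So do their gradients if $\nu>1$.

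Consider one of the remaining $O(\Lambda)$ bands at distance $h$. Its increment is at most

$$C\Lambda2^{-j\nu}\min(1,2^jh)\le C\Lambda h^\alpha.$$

If $\nu>1$, its gradient increment is at most $C\Lambda2^{j(1-\nu)}\min(1,2^jh)\le C\Lambda h^{\kappa-1}$. On a cell, approximate the band by its Taylor polynomial if $2^jh\le1$, and by zero otherwise. The error is at most $C\Lambda h^\nu$. Summing over bands proves the Matérn case.

The squared exponential spectral density is at most a multiple of the Matérn density with $\nu=2$, so the same argument gives (a) and (b). Its sample paths are entire, and $\operatorname{Var}\partial^\beta g(0)\le C^{|\beta|}\beta!$. Hence

$$\mathbb E\sum_{|\beta|\ge\Lambda^2}|\partial^\beta g(0)|/\beta!\le Ce^{-\Lambda^2},$$

and Markov's inequality gives (c). ∎

For $\nu<\infty$, the Hilbert space of $k$ on $\mathbb R^d$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm. Consequently, for a fixed smooth, compactly supported $\chi$ and cells of side $h$,

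$$\Big\|\sum_Qv_Q\,\chi\big((\cdot-c_Q)/h\big)\Big\|_{\mathcal H}\le C_\chi h^{-\nu}\Big(\sum_Qv_Q^2\Big)^{1/2}. \tag{2}$$

Indeed, scaling and bounded overlap give the factor $Ch^{d/2-s}$ for each integer Sobolev order $s$. Hölder's inequality in frequency space interpolates between orders.

Choose $0\le\chi\le1$ equal to $1$ on $[-\frac12,\frac12]^d$ and supported in $(-1,1)^d$. Put $b_Q=C_\chi^{-1}h^\nu\chi((\cdot-c_Q)/h)$. By (2), the kernel $k-\sum_Qb_Q\otimes b_Q$ is positive semidefinite. So for any family of cells of side $h$, we may realize

$$g=g'+\sum_Q\zeta_Qb_Q, \tag{3}$$

where the $\zeta_Q$ are independent standard normals, independent of the continuous centered Gaussian field $g'$.

**Lemma 3 (distant near-ties are rare).** *For $g\sim GP(0,k)$, $\delta>0$ and $0<\ell\le1$,*

$$\mathbb P\big(\operatorname{diam}N_g(\delta)\ge\ell\big)\le C\,\delta\,\ell^{-\kappa}\sqrt{\log(2/\ell)}.$$

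*Proof.* Suppose $g=g'+u$ with independent centered Gaussian summands, and suppose $\operatorname{Var}(u(x)-u(x'))\ge v^2$ whenever $\|x-x'\|\ge\ell/2$. Let $\tilde u$ be an independent copy of $u$, and put $s=\delta/v$. The field $g+s\tilde u$ has the law of $g+(\sqrt{1+s^2}-1)u$. Therefore

$$\mathbb E\max(g+s\tilde u)-\mathbb E\max g\le\tfrac12s^2\,\mathbb E\max u.$$

Now condition on $g$, and let $x^*$ be a maximizer. The expected increase of the maximum equals

$$\mathbb E_{\tilde u}\max_x\big[s(\tilde u(x)-\tilde u(x^*))-r(g,x)\big]\ge0.$$

If $\operatorname{diam}N_g(\delta)\ge\ell$, some $x\in N_g(\delta)$ is at distance at least $\ell/2$ from $x^*$. Using only $x$ and $x^*$, the increase is then at least $\delta\,\mathbb E(\zeta-1)_+$, where $\zeta$ is standard normal. So the probability in question is at most $C\delta\,\mathbb E\max u/v^2$.

For $\nu\ge2$, take $u=g$. The spectral density is bounded below near zero, so $v=c\ell$ is admissible.

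For $\nu<2$, take $u=\sum_Q\zeta_Qb_Q$ over all cells of side $h\in(\ell/6,\ell/3]$. The bump of the cell containing $x$ vanishes at $x'$, so $v=c\ell^\nu$ is admissible. Also $\mathbb E\max u\le C\ell^\nu\sqrt{\log(2/\ell)}$. ∎

Letting $\delta\to0$ shows that $f_t$ almost surely has a unique maximizer, denoted $x_t^*$.

**Lemma 4 (few cells are near-optimal).** *Let $\nu<\infty$, and let $h$ be a dyadic side with $h^\nu\ge\epsilon$. Except with negligible probability, $N_g(h^\nu/\Lambda)$ meets at most $C\Lambda^2$ cells of side $h$.*

*Proof.* Divide the cells into $2^d$ classes by the parities of their coordinates. It suffices to treat one class with more than $\Lambda^2$ cells.

Apply (3) to this class and condition on $g'$. Each bump is constant on its own cell and zero on the other cells of the class. Thus the variables $M_Q=C_\chi h^{-\nu}\sup_Qg$ are independent normals of variance one. A cell meeting $N_g(h^\nu/\Lambda)$ has $M_Q\ge\max_{Q'}M_{Q'}-C_\chi/\Lambda$.

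Choose $v$ with $\sum_Q\mathbb P(M_Q\ge v)=\Lambda^2$. Then $\max_QM_Q\ge v$ except with probability $e^{-\Lambda^2}$. The normal hazard rate is at most $\Lambda+1$ on $(-\infty,\Lambda]$, so the normal tail function satisfies

$$\bar\Phi(z-C_\chi/\Lambda)\le C\bar\Phi(z)+e^{-\Lambda^2/4}\qquad(z\in\mathbb R).$$

There are at most $\epsilon^{-d/\nu}$ cells. The expected number with $M_Q\ge v-C_\chi/\Lambda$ is therefore at most $C\Lambda^2$. A Chernoff bound completes the proof. ∎

Call a function *regular* if it satisfies the conclusions of Lemma 2 and, when $\nu<\infty$, of Lemma 4 for every admissible $h$.

The difference $f_t-f_s$ is a sample of $GP(0,k)$ multiplied by a number at most $\sqrt{2\epsilon|t-s|}$. Put

$$H=\lceil1/\epsilon\rceil,\qquad \rho(A)=(\operatorname{diam}A)^\alpha+\epsilon.$$

Consider any $H+1$ consecutive rounds. Except with negligible probability, every $f_t$ in this range is regular, and for all $s,t$ in the range and all $A\subseteq D$,

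$$\sup_D|f_t-f_s|\le K\sqrt{2\epsilon|t-s|},\qquad \operatorname{osc}_A(f_t-f_s)\le K\rho(A)\sqrt{2\epsilon|t-s|}. \tag{4}$$

Here $\operatorname{osc}_A$ denotes supremum minus infimum over $A$.

### The tracking policy

The policy keeps nested sets of candidate maximizers, each with an expiry time. By (4), comparisons within a set of small diameter stay accurate longer than the individual values do.

Fix a finite grid $G\subset D$ that comes within $(\epsilon/K)^{1/\alpha}$ of every point. For regular $g$, we have $\max_Dg-\max_Gg\le2\epsilon$.

Let $\mathcal P$ be the polynomial space in Lemma 2(c), of dimension $q\lesssim1$. For $\delta\in[\sqrt\epsilon,2K]$, let $h_\delta$ be the largest dyadic side with $Kh_\delta^\nu\le\delta/(200q)$. If $\nu=\infty$, put $h_\delta=1$. On each cell of side $h_\delta$, a regular function is within $\delta/(100q)$ of $\mathcal P$.

There is a deterministic $m\lesssim1$ such that, for all these $\delta$ and all regular $g$,

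$$N_g(2\delta)\text{ meets at most }m/q\text{ cells of side }h_\delta. \tag{5}$$

This is immediate for $\nu=\infty$. Otherwise, let $h'$ be the smallest dyadic side with $(h')^\nu\ge2\delta\Lambda$, or $h'=1$ if there is none. By Lemma 4, the set meets at most $C\Lambda^2$ cells of side $h'$. Each contains $(h'/h_\delta)^d\lesssim1$ cells of side $h_\delta$.

Let $A\subseteq G$. In each cell $Q$ of side $h_\delta$ that meets $A$, choose a set $Z_Q\subseteq A\cap Q$ of at most $q$ points such that

$$P(x)=\sum_{z\in Z_Q}w_z(x)P(z),\qquad|w_z(x)|\le1\qquad(P\in\mathcal P,\ x\in A\cap Q).$$

A maximum-volume basis among the evaluation functionals has this property, by Cramer's rule. Let $Z(A,\delta)=\bigcup_QZ_Q$. Given sample means $\bar y(z)$, define

$$\hat f(x)=\sum_{z\in Z_Q}w_z(x)\bar y(z)\qquad(x\in A\cap Q).$$

The remaining parameters are

$$n_\delta=\Big\lceil\Big(\frac{50q\sigma\Lambda}{\delta}\Big)^2\Big\rceil,\qquad \tau(A,\delta)=\Big\lceil\frac{\delta^2}{128K^2\epsilon\rho(A)^2}\Big\rceil,\qquad \delta_{\min}=50qK\sqrt{2\epsilon m}.$$

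Time is divided into epochs of $H$ rounds. On each epoch $I$, the policy calls Track$(G,2K,I)$.

```
Track(A, δ, I)
  if δ < δ_min then play any point of A throughout I and return
  cut I into consecutive blocks of τ(A,δ) rounds (the last may be shorter)
  for each block J, abandoning the steps below as soon as J ends, do
    play n_δ cycles through Z(A,δ), in a fixed order
    play any point of A for B−1 rounds
    compute f̂ from the observations of these cycles
    A' = { x in A : f̂(x) ≥ max_A f̂ − δ/4 }
    Track(A', δ/2, remainder of J)
  end for
```

The waiting step ensures that the required observations have arrived. Call $\delta$ the *level* of a call. There are $O(\Lambda)$ levels.

Fix an epoch. Let $\Omega$ be the event that all its $f_t$ are regular, that (4) holds, and that along every arithmetic progression of $n$ of its rounds, for every $n$, the noise average is at most $\sigma\Lambda/\sqrt n$ in absolute value. The complement of $\Omega$ has negligible probability.

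**Lemma 5.** *On $\Omega$, every call* Track$(A,\delta,I)$ *has the following property for each $t\in I$: the set $A$ contains every maximizer of $f_t$ over $G$, and $f_t\ge\max_Gf_t-\delta$ on $A$. In particular, $A\subseteq N_{f_t}(2\delta)$.*

*Proof.* The property holds for the initial call. Assume it for a call, and consider a block $J$ in which a further call is made. By (5), $|Z(A,\delta)|\le m$.

Let $\bar f$ be the average of $f_s$ over the starting rounds $s$ of the $n_\delta$ cycles. For each design point,

$$|\bar y(z)-\bar f(z)|\le K\sqrt{2\epsilon m}+\frac{\sigma\Lambda}{\sqrt{n_\delta}}\le\frac{\delta}{25q}.$$

As an average of regular functions, $\bar f$ is within $\delta/(100q)$ of $\mathcal P$ on each cell. Thus, on $A$,

$$|\hat f-\bar f|\le\frac{\delta}{25}+\frac{(q+1)\delta}{100q}\le\frac\delta{16}.$$

Rounds in $J$ differ by at most $\tau(A,\delta)-1$. So (4) gives $\operatorname{osc}_A(f_t-\bar f)\le\delta/8$ for $t\in J$, and hence $\operatorname{osc}_A(f_t-\hat f)\le\delta/4$.

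It follows that every grid maximizer of $f_t$ is retained in $A'$. It also follows that every point of $A'$ is within $\delta/4+\delta/4$ of the grid maximum. ∎

**Proof of Theorem 1(i).** Work first on $\Omega$. A round played at level $\delta$ costs at most $2\delta$. Rounds played below level $\delta_{\min}$ therefore cost $\lesssim H\sqrt\epsilon$ in total, and we set them aside.

Call a block a *renewal* if it is not the first block of its call. Cut the epoch into pieces at the start of every renewal. Within a piece the level can only decrease, and each level $\delta'\ge\delta_{\min}$ is played for at most $mn_{\delta'}+B$ rounds. Moreover,

$$\delta'\min(u,mn_{\delta'})\le\delta'\sqrt{umn_{\delta'}}\lesssim\sqrt u.$$

Hence a piece of length $u$ that begins at level $\delta$ costs

$$\lesssim\min\{\delta u,\ \sqrt u+\delta B\}. \tag{6}$$

In particular, the first piece costs $\lesssim\sqrt H+B$.

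Every other piece lies within the renewal that starts it, so $u\le\tau=\tau(A,\delta)$. That renewal is preceded, in the same call, by a block of exactly $\tau$ rounds. Spread the cost (6) evenly over those rounds. Each round is charged at most once per level. Since $1/\tau\lesssim\epsilon\rho(A)^2/\delta^2$, the charge is

$$\lesssim\min\Big\{\delta,\ \frac{\sqrt\epsilon\,\rho(A)+\epsilon B\rho(A)^2}{\delta}\Big\}.$$

Define $L_{t,\delta}=\max\{\operatorname{diam}N_{f_t}(2\delta),\ \delta^{1/\kappa}\}$. By Lemma 5, $\rho(A)\le2L_{t,\delta}^\alpha$ for each charged round $t$. The charge is therefore

$$\lesssim X_{t,\delta}:=\min\Big\{\delta,\ \frac{\sqrt\epsilon L_{t,\delta}^{\alpha}}{\delta}\Big\}+\frac{\epsilon BL_{t,\delta}^{2\alpha}}{\delta}.$$

This variable depends only on $f_t$, and not on the policy.

Consider the scales $\ell=2^i\delta^{1/\kappa}$ for $i\ge0$. Only $O(\Lambda)$ of them can occur, and all of these satisfy $\ell\lesssim1$. We have $\mathbb P(\ell\le L_{t,\delta}<2\ell)\lesssim\delta/\ell^\kappa$, trivially for $i=0$ and by Lemma 3 otherwise. Since $\delta\le\ell^\kappa$, the contribution of scale $\ell$ to $\mathbb EX_{t,\delta}$ is

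$$\lesssim\min\{\ell^\kappa,\ \sqrt\epsilon\,\ell^{\alpha-\kappa}\}+\epsilon B\,\ell^{2\alpha-\kappa}\lesssim\epsilon^a+\epsilon B.$$

The last step uses $\alpha\le\kappa\le2\alpha$, and the fact that the two terms in the minimum agree when $\ell^\kappa=\epsilon^a$.

Now sum over scales, levels and rounds. Since $a\le1/2$, the expected regret on $\Omega$ is $\lesssim H(\epsilon^a+\epsilon B)$. The expected regret off $\Omega$ is negligible, by Cauchy–Schwarz and $r_t\le2\sup|f_t|$.

At most $2T/H$ epochs are started. Finally, $\mathbb Er_t\le C$ for every policy, which supplies the minimum with $1$. ∎

### A lower bound from forecasting

The first lower bound gives the price of delay for all the kernels considered. It also gives the optimal exponent for $\nu\le1$.

**Proposition 6.** *For $T\ge H$, under the batch or delay map, every policy satisfies $\mathbb ER_T\ge cT\min\{1,\sqrt\epsilon+\epsilon B\}$.*

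*Proof.* Let $u_s$ be further independent samples of $GP(0,k)$, and put $Y_s=f_s+\sigma u_s$. Since $k(x,x)=1$, taking $y_s=Y_s(x_s)$ reproduces model (1). Then $x_t$ is a function of the seed and the fields $Y_1,\dots,Y_{\mathrm{fb}[t]}$.

Every covariance among these fields and $f_t$ is a scalar multiple of $k$. So the conditional mean of $f_t$ is the same linear combination of the $Y_s$ as in the scalar Kalman filter. It has law $GP(0,(1-v_t)k)$, where $v_t$ is the scalar prediction variance. Consequently,

$$\mathbb Er_t\ge(1-\sqrt{1-v_t})\,\mathbb E\max f_0\ge cv_t.$$

With immediate feedback, $v_1=1$ and

$$v_{t+1}=(1-\epsilon)\frac{v_t\sigma^2}{v_t+\sigma^2}+\epsilon.$$

This map is increasing. At $v=\sigma\sqrt\epsilon/2$, its value is at least $v-\epsilon v-v^2/\sigma^2+\epsilon\ge v$. Hence $v_t\ge\sigma\sqrt\epsilon/2$ for all $t$, and withholding feedback only increases $v_t$.

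The innovations after round $\mathrm{fb}[t]$ are unobserved, so also $v_t\ge1-(1-\epsilon)^{t-\mathrm{fb}[t]}$. Under either map, at least a quarter of the rounds $t\le T$ have $t-\mathrm{fb}[t]\ge\min(B,H)/2$. On those rounds $v_t\ge c\min(1,\epsilon B)$. ∎

Repeatedly observing one point gains information $\frac12\sum_t\log(1+v_t/\sigma^2)\ge cT\sqrt\epsilon$, with $v_t$ as for immediate feedback. This is the bound on $\gamma_T$ quoted in the Background.

### Lower bounds from tilting the peak

For $\nu>1$, stronger bounds hold even with immediate feedback. Both arguments perturb the function in a way that moves its maximizer but is difficult to detect.

Let $D_0=[\frac14,\frac34]^d$ and $c_0=\mathbb P(x_t^*\in D_0)$. Then $c_0>0$. Indeed, the kernel section at the center of $D$ belongs to the support of $GP(0,k)$, and every function uniformly close to it is maximized in $D_0$.

**Lemma 7.** *Let $\nu>1$, and let $g$ be regular with maximizer $x^*\in D_0$. Let $4\epsilon\le\eta\le1$ and $h=(\eta/4K)^{1/(\kappa-1)}$. Suppose $\psi\in C^1$ satisfies $\partial_1\psi\ge\eta$ on the segment joining $x^\pm=x^*\pm he_1$. Then for every $x\in D$,*

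$$\max_\pm r(g\pm\psi,x)\ge\eta h/2.$$

*Proof.* Since $\nabla g(x^*)=0$, Lemma 2(b) gives

$$\begin{aligned}r(g+\psi,x)+r(g-\psi,x)&\ge g(x^+)+g(x^-)-2g(x^*)+\psi(x^+)-\psi(x^-)\\&\ge-2h(Kh^{\kappa-1}+\epsilon)+2\eta h\ \ge\ \eta h.\qquad∎\end{aligned}$$

**Lemma 8.** *Fix a policy and rounds $t_0<t$ with $n=t-t_0\le H$. Let $\psi\in\mathcal H$ be determined by $f_{t_0}$, with $\|\psi\|_{\mathcal H}\le\sqrt{\epsilon n}/\Lambda$. Put*

$$\mathcal E=\Big\{\sum_{t_0<s<t}\psi(x_s)^2\le\Lambda^{-2}\Big\}.$$

*For every measurable set $\mathcal S$ of function–point pairs, and for either sign,*

$$\mathbb P\big(\mathcal E,\ (f_t\pm\psi,x_t)\in\mathcal S\big)\le e^2\,\mathbb P\big((f_t,x_t)\in\mathcal S\big)+e^{-c\Lambda^2}.$$

*Proof.* It suffices to treat the plus sign. Put

$$\lambda=\Big(\sqrt\epsilon\sum_{i=0}^{n-1}(1-\epsilon)^{i/2}\Big)^{-1}\le\frac{2}{n\sqrt\epsilon}.$$

Replace $g_s$ by $g_s+\lambda\psi$ for $t_0<s\le t$. This adds $\lambda_s\psi$ to $f_s$, where $0\le\lambda_s\le\lambda_t=1$. Also replace $\xi_s$ by $\xi_s-\lambda_s\psi(x_s)$ for $t_0<s<t$. All observations before round $t$ are unchanged, and hence so is $x_t$.

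Let $\langle\psi,g_s\rangle$ denote the Paley–Wiener integral, which is conditionally $N(0,\|\psi\|_{\mathcal H}^2)$. Define

$$M=-\lambda\sum_{t_0<s\le t}\langle\psi,g_s\rangle+\sigma^{-2}\sum_{t_0<s<t}\lambda_s\psi(x_s)\xi_s,$$

$$V=n\lambda^2\|\psi\|_{\mathcal H}^2+\sigma^{-2}\sum_{t_0<s<t}\lambda_s^2\psi(x_s)^2.$$

Each shift is determined by the past. Apply the Cameron–Martin formula one variable at a time. Under $d\tilde{\mathbb P}=e^{M-V/2}d\mathbb P$, the shifted variables then have the original joint law. Thus the law of $(f_t+\psi,x_t)$ under $\tilde{\mathbb P}$ is the law of $(f_t,x_t)$ under $\mathbb P$.

On $\mathcal E$ we have $V\le C\Lambda^{-2}$. The increments of $M$ are conditionally centered Gaussians with total variance $V$, so the exponential martingale inequality gives $\mathbb P(\mathcal E,\ M\le-1)\le e^{-c\Lambda^2}$. On the rest of $\mathcal E$, the density is at least $e^{-2}$. ∎

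For a smooth function, a policy with low regret stays too close to the peak to measure changes in its slope.

**Proposition 9.** *If $2\le\nu\le\infty$ and $T\ge H$, every policy satisfies $\mathbb ER_T\gtrsim T\epsilon^{1/3}$.*

*Proof.* We may assume $\mathbb ER_T\le T\epsilon^{1/3}$. Put $n=\lfloor\epsilon^{-2/3}\rfloor\le T/4$. By averaging, at least $T/2$ rounds $t\in(n,T]$ satisfy

$$\sum_{t-n<s<t}\mathbb Er_s\le4n\epsilon^{1/3}.$$

Fix one of them, and put $t_0=t-n$ and $z=x_{t_0}^*$. With probability at least $c_0/2$, all of the following hold:

- $z\in D_0$.
- The functions $f_{t_0},\dots,f_t$ are regular and satisfy (4).
- $\sum_{t_0<s<t}r_s\le\Lambda n\epsilon^{1/3}$.
- $\operatorname{diam}N_{f_{t_0}}(\ell^2/\Lambda^2)<\ell$ for every dyadic $\ell\in[\epsilon/2,1]$.

Indeed, the third condition fails with probability at most $4/\Lambda$. By Lemma 3, the fourth fails with probability $O(\Lambda^{-1/2})$.

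Work on this event. If $u=\|x-z\|\ge\epsilon$, the fourth condition gives $r(f_{t_0},x)\ge u^2/(4\Lambda^2)$. By (4), for $t_0\le s\le t$,

$$r(f_s,x)\ge f_s(z)-f_s(x)\ge\frac{u^2}{4\Lambda^2}-3K\epsilon^{1/6}u.$$

So there is a deterministic $K_1\lesssim1$ such that, for all $x\in D$ and all these $s$,

$$\|x-z\|^2\le K_1\big(r(f_s,x)+\epsilon^{1/3}\big). \tag{7}$$

Fix a real function $\phi$ with smooth, compactly supported Fourier transform, such that $\phi(0)=0$ and $\partial_1\phi(0)=2$. It is Lipschitz, and its translates have bounded norm in $\mathcal H$. For a constant $p\ge2$, put

$$\eta=\epsilon^{1/6}\Lambda^{-p},\qquad\psi=\eta\,\phi(\cdot-z).$$

The norm condition of Lemma 8 holds. By (7),

$$\sum_{t_0<s<t}\psi(x_s)^2\le C\eta^2K_1(\Lambda+1)n\epsilon^{1/3}\le CK_1\Lambda^{1-2p}.$$

Choose $p$ so that this is at most $\Lambda^{-2}$. Our event then implies $\mathcal E$.

By (7) again, $\|x_t^*-z\|^2\le K_1\epsilon^{1/3}$, which tends to zero. Since $\partial_1\psi\ge\eta$ on a fixed neighborhood of $z$, Lemma 7 applies. It gives

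$$\max_\pm r(f_t\pm\psi,x_t)\ge\delta:=\eta^2/(8K).$$

Apply Lemma 8 with both signs and $\mathcal S=\{(g,x):r(g,x)\ge\delta\}$. The result is $\mathbb P(r_t\ge\delta)\ge c$. Since $\delta\gtrsim\epsilon^{1/3}$, summing over the selected rounds proves the proposition. ∎

For $1<\nu<2$ there is a different obstruction. The maximizer visits more cells than any policy can sample adequately.

**Proposition 10.** *Let $1<\nu<2$ and $T\ge H$. Every policy satisfies $\mathbb ER_T\gtrsim T\epsilon^{\nu/(4\nu-2)}$ if $d\ge2$, and $\mathbb ER_T\gtrsim T\epsilon^{\nu/(3\nu-1)}$ if $d=1$.*

*Proof.* Choose a dyadic $\ell$ within a factor two of $\epsilon^{1/(4\nu-2)}$ if $d\ge2$, and of $\epsilon^{1/(3\nu-1)}$ if $d=1$. All cells below have side $\ell$. It suffices to show that every interval $I=(t_0,t_0+H]$ has expected regret $\gtrsim H\ell^\nu$.

*The maximizer rarely returns to a cell.* Let

$$O_Q=\#\{t\in I:x_t^*\in Q\cap D_0\}.$$

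Take $s<t$ in $I$. Suppose $f_t$ is regular, $x_t^*\in D_0$, and $x_s^*$ lies in the same cell as $x_t^*$. Since $\nabla f_t(x_t^*)=0$, Lemma 2(b) gives

$$\|\nabla f_t(x_s^*)\|\le2K\ell^{\nu-1}.$$

Given $f_s$, this gradient is Gaussian with independent coordinates, each of variance at least $c\epsilon(t-s)$. The displayed inequality therefore has probability at most

$$\Big(\frac{CK\ell^{\nu-1}}{\sqrt{\epsilon(t-s)}}\Big)^{\min(d,2)}.$$

The sum over $s$ is $\lesssim\ell^{2\nu-2}/\epsilon$ if $d\ge2$, and $\lesssim\ell^{\nu-1}/\epsilon$ if $d=1$. By the choice of $\ell$, both are of order $\ell^{-2\nu}$. Adding the diagonal terms and the negligible probability of irregularity gives

$$\mathbb E\sum_QO_Q^2\le K_2H\ell^{-2\nu},\qquad K_2\lesssim1. \tag{8}$$

*The maximizer is often in a lightly sampled cell.* Let $Q^+$ be the open cube concentric with $Q$, of side $3\ell$. For a constant $p\ge3$, call $Q$ *heavy* if more than $\Lambda^p\ell^{-2\nu}$ of the actions in $I$ lie in $Q^+$. Otherwise call it *light*.

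There are at most $3^dH\ell^{2\nu}\Lambda^{-p}$ heavy cells. By Cauchy–Schwarz and (8),

$$\mathbb E\sum_{Q\text{ heavy}}O_Q\le H\big(3^dK_2\Lambda^{-p}\big)^{1/2}.$$

Fix $p$ so that this is at most $c_0H/4$. With $I'=\{t\in I:t-t_0\ge H/2\}$, it follows that

$$\sum_{t\in I'}\sum_Q\mathbb P\big(x_t^*\in Q\cap D_0,\ Q\text{ light}\big)\ge c_0H/4. \tag{9}$$

*A lightly sampled peak can be tilted.* Fix a smooth $\phi$ supported in $(-\frac32,\frac32)^d$ and equal to the first coordinate on $[-1,1]^d$. Put

$$\eta=\ell^{\nu-1}\Lambda^{-p},\qquad\psi_Q=\eta\ell\,\phi\big((\cdot-c_Q)/\ell\big).$$

Then $\sup|\psi_Q|\le C\ell^\nu\Lambda^{-p}$, and (2) gives $\|\psi_Q\|_{\mathcal H}\le C\Lambda^{-p}$. The norm condition of Lemma 8 thus holds for every $t\in I'$. If $Q$ is light, then

$$\sum_{s\in I}\psi_Q(x_s)^2\le C\Lambda^{-p}\le\Lambda^{-2},$$

so the event $\mathcal E$ of that lemma occurs.

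Put $h=(\eta/4K)^{1/(\nu-1)}\le\ell/2$ and $\delta=\eta h/2\gtrsim\ell^\nu$. Define

$$\mathcal S_Q=\big\{(g,x):r(g,x)\ge\delta\ \text{ and }\ Q\cap N_g(\ell^\nu/\Lambda)\ne\emptyset\big\}.$$

Suppose $f_t$ is regular and $x_t^*\in Q\cap D_0$. For both signs,

$$r(f_t\pm\psi_Q,x_t^*)\le2\sup|\psi_Q|\le\ell^\nu/\Lambda.$$

Together with Lemma 7, this shows that $(f_t\pm\psi_Q,x_t)\in\mathcal S_Q$ for at least one sign. By Lemma 8, each term of (9) is therefore at most $2e^2\,\mathbb P((f_t,x_t)\in\mathcal S_Q)$ plus a negligible quantity.

By Lemma 4, $\sum_Q\mathbb P((f_t,x_t)\in\mathcal S_Q)$ is at most $C\Lambda^2\,\mathbb P(r_t\ge\delta)$ plus a negligible quantity. Hence (9) gives

$$\sum_{t\in I'}\mathbb P(r_t\ge\delta)\ge cH/\Lambda^2.$$

Multiplying by $\delta$ completes the proof. ∎

**Proof of Theorem 1(ii) and (iii).** Proposition 6 gives the term $\min(1,\epsilon B)$ for every $\nu$, and the term $\epsilon^a$ for $\nu\le1$. Propositions 9 and 10 give the remaining terms. They apply to batch and delay policies because those are special cases of policies with immediate feedback. The larger of two lower bounds is at least half their sum. ∎

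### Application to parallel experiments

Suppose each experiment measures the reward at its starting time and reports one unit of time later. Suppose the reward has correlation $e^{-\theta u/2}$ over time $u$, with $0<\theta\le\epsilon_0$. Let $B$ workers run experiments continuously, with evenly staggered starts.

This is model (1) under the delay map, with $\epsilon=1-e^{-\theta/B}\asymp\theta/B$. Under the assumptions of Theorem 1(ii), the least regret per experiment is

$$(\theta/B)^a+\theta,$$

up to powers of $\log(B/\theta)$. Additional workers therefore reduce regret as $B^{-a}$ until $B\approx\theta^{1-1/a}$. Beyond that point the gain is at most polylogarithmic. For $\nu\ge2$, the useful number of workers is about $\theta^{-2}$. For $\nu\le1$, it is about $\theta^{-1}$.

## CLAIMS

The following have been proved for model (1), with a known Matérn or squared exponential kernel, fixed dimension and noise level, small known $\epsilon$, and $T\ge1/\epsilon$. Each holds up to powers of $\log(1/\epsilon)$, and these powers may depend on $d$ and $\nu$.

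1. Expected regret per round of $\min\{1,\epsilon^a+\epsilon B\}$ is attainable for every $d$ and $\nu$, whenever feedback lags by at most $B$ rounds.

2. If $d\ge2$ or $\nu\notin(1,2)$, no policy improves on claim 1 under the batch or delay map. Taking $B=1$ determines, in these cases, the exponent asked for in [4].

3. In the cases of claim 2, batching preserves the optimal sequential rate exactly when $B$ is at most of order $\epsilon^{a-1}$.

4. If $d=1$ and $1<\nu<2$, the optimal sequential regret per round lies between $\epsilon^{\nu/(3\nu-1)}$ and $\epsilon^{\nu/(4\nu-2)}$. Its exact exponent is not determined here.
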